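\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sampling TV-Gaussian posteriors at a rate independent of the total variation weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

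\begin{abstract}
The TV-Gaussian (TG) prior of Yao, Hu and Li reweights a Gaussian measure on a function space by $\exp(-\lambda\|u\|_\TV)$. Their splitting pCN (S-pCN) algorithm was designed to relieve the stepsize restriction caused by this factor. We ask whether the slowdown in $\lambda$ can be removed altogether. For S-pCN it cannot: with $k$ inner steps and any stepsize, the spectral gap is $O(k\lambda^{-2+\epsilon})$. We then represent the TG prior as a mixture of Gaussian measures conditioned on derivative observations at random points. The associated Gibbs sampler has spectral gap at least $1/3$ on the prior, for every $\lambda$, every reference measure and every spatial dimension. Used as the first stage of the splitting, it gives a posterior sampler whose gap is bounded below uniformly in $\lambda$, for every continuous forward map. For linear forward maps, the Gibbs sampler for the posterior has gap at least $c(1+\|y\|_\Sigma^2)^{-2}$, where $\|y\|_\Sigma$ is the size of the data in units of the noise and $c$ is universal. A polynomial dependence on the data is shown to be necessary.
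\end{abstract}

\noindent{\it Keywords}: Bayesian inverse problems, total variation, Gaussian mixture, Gibbs sampler, spectral gap.

\section{Introduction}

In the Bayesian treatment of inverse problems in function spaces~\cite{Stuart}, both the prior and the sampling algorithm should remain meaningful when the mesh is refined. The total variation (TV) prior does not meet this requirement~\cite{LS}. Yao, Hu and Li~\cite{YHL} therefore introduced the TV-Gaussian (TG) prior, whose density with respect to a Gaussian reference measure is proportional to $\exp(-\lambda\|u\|_\TV)$. The preconditioned Crank--Nicolson (pCN) algorithm~\cite{CRSW} applies to it, but they observed that the TV term, more than the data, forces the stepsize to be small. Their splitting pCN (S-pCN) algorithm responds by making $k$ cheap Metropolis steps for the prior before each evaluation of the forward map. The weight $\lambda$ is several hundred in their experiments. It is thus natural to ask how large $k$ has to be, and whether some other first stage makes the mixing rate independent of $\lambda$. To our knowledge these questions have not been studied.

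The existing theory does not answer them. Dimension-independent spectral gaps for pCN are proved in \cite{HSV,ALPW}, and Metropolis algorithms for non-smooth targets are treated in \cite{LT}, but these bounds deteriorate with the Lipschitz or smoothness constant of the potential. Vollmer~\cite{Vollmer} showed that a gap for a prior-reversible proposal passes to the posterior when the data misfit is bounded, which leaves the problem of finding such a proposal for the TG prior. A dimension-independent rate for TV deblurring is obtained in \cite{FLDT} by exploiting the locality of the blur.

Another line of work starts from the fact that the Laplace distribution is a scale mixture of normal distributions~\cite{AM}. This gives the Gibbs sampler for the Bayesian lasso~\cite{PC} and its version for penalized differences~\cite{KGGC}; the connection with L\'evy processes is developed in \cite{PS}. The lasso sampler is geometrically ergodic~\cite{KH}. The closest quantitative results are those of Lee and Zhang~\cite{LZ} and Cui and Qin~\cite{CQ}. For $p$ coefficients, $m$ observations and unknown noise variance, \cite{LZ} bounds the warm-start mixing time by $O(p^2(p\log p+m\log m)^2)$. For log-concave likelihoods, \cite{CQ} gives a lower bound on the gap that is at best of order $1/p$. Neither bound survives the limit of infinitely many unknowns. Moreover, both concern independent Laplace coefficients, for which the prior itself is trivial to sample. The TG prior has no such product structure, and sampling it is exactly the task of the first stage of S-pCN.

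In this work we extend the scale mixture to function space, where the mixing variable becomes a point process, and we obtain three results.
\begin{enumerate}
\item However it is tuned, S-pCN needs $k\geq\lambda^{2-o(1)}$ inner steps to keep its spectral gap away from zero (Theorem~\ref{th:spcn}).
\item The Gibbs sampler of the mixture has gap at least $1/3$ on every TG prior. One step of it can replace the $k$ inner steps, and the resulting algorithm has a gap bounded below uniformly in $\lambda$ for every continuous forward map (Theorem~\ref{th:gibbs} and Corollary~\ref{cor:split}).
\item For linear forward maps, the relaxation time of the Gibbs sampler is at most $C(1+\|y\|_\Sigma^2)^2$. This bound involves neither $\lambda$, the reference measure, the forward map, nor any dimension (Theorem~\ref{th:linear}). The exponent $2$ cannot be replaced by a number below $1$ (Proposition~\ref{pr:example}).
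\end{enumerate}

The second result comes from a convexity property of the law of the mixing variables. Nayar and Tkocz~\cite{NT} used such a property, in logarithmic coordinates, to study sections of the cross-polytope. We use different coordinates, in which the Hessian dominates a Fisher information matrix. The third result uses the Kannan--Lov\'asz--Simonovits (KLS) theorem~\cite{BKL} and a duality argument with vector fields, in the spirit of \cite{CFM} and of the analysis of hit-and-run by Kook and Vempala~\cite{KV}. Its main step is a random modification of the vector field that deals with the kinks of the TV term at no cost in the dimension.

Section~\ref{sec:mixture} constructs the mixture. Section~\ref{sec:split} compares the two splitting schemes, and section~\ref{sec:linear} treats linear problems. Examples are given in section~\ref{sec:examples}, and section~\ref{sec:conclusions} lists what remains open.

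\section{The TG prior as a Gaussian mixture}\label{sec:mixture}

We first fix the setting, then derive the representation, and finally reduce its analysis to finite dimensions.

\subsection{Problem setup}

Let $\Omega\subset\R^q$ be bounded, open and connected, let $X=H^1(\Omega)$ with its Hilbert norm, and let $\mu_0=N(0,C_0)$ be a Gaussian measure on $X$. Given a continuous forward map $G:X\to\R^m$, data $y\in\R^m$, a noise covariance $\Sigma$ and a weight $\lambda>0$, put
\[
\Phi(u)=\tfrac12\|G(u)-y\|_\Sigma^2,\qquad R(u)=\lambda\|u\|_\TV=\lambda\int_\Omega|\nabla u|\,dx,
\]
where $\|y\|_\Sigma=|\Sigma^{-1/2}y|$ and $|\cdot|$ is the Euclidean norm. All forward maps admitted in \cite{YHL} are continuous. The TG prior and posterior are
\[
\mu_\pr(du)\propto e^{-R(u)}\mu_0(du),\qquad \mu^y(du)\propto e^{-\Phi(u)-R(u)}\mu_0(du).
\]
The prior is the special case $\Phi=0$. We write the Karhunen--Lo\`eve expansion as $u=\sum_j\xi_j(u)\phi_j$, where the $\phi_j$ are nonzero and orthogonal and the $\xi_j$ are independent standard normal variables under $\mu_0$.

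If $(u,u')$ is one stationary step of a $\mu^y$-reversible Markov kernel $\mathcal K$, its Dirichlet form and spectral gap are
\[
\cE_{\mathcal K}(f)=\tfrac12\E\big(f(u')-f(u)\big)^2,\qquad
\gap(\mathcal K)=\inf_f\frac{\cE_{\mathcal K}(f)}{\Var_{\mu^y}f},
\]
with the infimum over nonconstant $f\in L^2(\mu^y)$. The asymptotic variance of the ergodic averages of $f$ is at most $(2/\gap(\mathcal K)-1)\Var_{\mu^y}f$.

For nonlinear problems our bounds are expressed through
\[
z_*=\sup_{r>0}\ \mu_0(\|u\|_X\leq r)\,\exp\Big(-\sup_{\|u\|_X\leq r}\Phi(u)\Big)\in(0,1].
\]
This number does not depend on $\lambda$. It is positive because $\Phi$ is continuous at $0$ and centered balls have positive measure, and it equals $1$ when $\Phi=0$. By Anderson's inequality~\cite{Anderson}, decreasing the covariance of a centered Gaussian measure can only increase the measure of a centered ball. Hence
\begin{equation}\label{e:anderson}
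z_*\leq\int e^{-\Phi}\,d\mu\leq1\qquad\text{for every }\mu=N(0,C)\text{ with }C\preceq C_0,
\end{equation}
where $\preceq$ is the order of quadratic forms.

\subsection{Random derivative observations}

Let $S=\Omega\times\mathbb S^{q-1}$, and for $s=(x,\theta)\in S$ let $\ell_s(u)=\theta\cdot\nabla u(x)$. Here $\nabla u(x)$ is the limit of the averages of $\nabla u$ over the balls $B(x,1/j)$, and is set to zero when the limit does not exist. Thus $\ell_s(u)$ is jointly measurable. By Fubini's theorem, for almost every $s$ it is a $\mu_0$-almost sure limit of bounded linear functionals. For a suitable multiple $\kappa$ of the uniform measure on $S$,
\[
R(u)=\int_S|\ell_s(u)|\,\kappa(ds).
\]
The measure $\nu(dw)=(2\pi)^{-1/2}w^{-3/2}dw$ on $(0,\infty)$ satisfies $\int(1-e^{-wt^2/2})\,\nu(dw)=|t|$. Let $\PP_0$ be the law of a Poisson process $W$ on $S\times(0,\infty)$ with intensity $\kappa\otimes\nu$. The formula for its Laplace functional~\cite{LP} gives
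\begin{equation}\label{e:campbell}
\int\exp\Big(-\frac12\sum_{(s,w)\in W}w\,g(s)^2\Big)\PP_0(dW)=\exp\Big(-\int_S|g|\,d\kappa\Big),\qquad g\in L^1(\kappa).
\end{equation}
We define
\[
H_W(u)=\frac12\sum_{(s,w)\in W}w\,\ell_s(u)^2,\qquad
\Pi(du,dW)\propto e^{-\Phi(u)-H_W(u)}\mu_0(du)\,\PP_0(dW).
\]

\begin{proposition}\label{pr:mixture}
The probability measure $\Pi$ has the following properties.
\begin{enumerate}
\item[(i)] The marginal law of $u$ is $\mu^y$.
\item[(ii)] Given $u$, the process $W$ is Poisson with intensity $e^{-w\ell_s(u)^2/2}\kappa(ds)\nu(dw)$.
\item[(iii)] For almost every $W$, the measure $\mu_W\propto e^{-H_W}\mu_0$ is centered Gaussian with covariance $\preceq C_0$, and the law of $u$ given $W$ is $\mu_W^y\propto e^{-\Phi}\mu_W$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Eq.~\eqref{e:campbell} with $g(s)=\ell_s(u)$. Part (ii) follows by computing the Laplace functional of $e^{R(u)-H_W(u)}\PP_0(dW)$.

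For (iii), apply Eq.~\eqref{e:campbell} to $\epsilon\ell_s(u)$ and let $\epsilon\to0$. This shows that $H_W(u)<\infty$ almost surely under $\mu_0\otimes\PP_0$, so $\mu_W$ is well defined and $\mu^y_W$ is the conditional law. If only finitely many terms of $H_W$ are kept, the reweighted measure is the Gaussian regression posterior for observations of $\ell_s(u)$ with value $0$ and noise variance $1/w$. It is centered Gaussian with covariance $\preceq C_0$. These measures converge to $\mu_W$ in total variation by dominated convergence, and both properties pass to the limit.
\end{proof}

Let $\cG$ be the Gibbs kernel, which draws $W$ given $u$ and then draws $u'\sim\mu_W^y$. In stationarity $u$ and $u'$ are independent and identically distributed given $W$. Therefore $\cG$ is reversible, and its Dirichlet form is
\begin{equation}\label{e:form}
\cE(f)=\E\Var(f(u)\mid W)=\min_F\E\big(f(u)-F(W)\big)^2 .
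\end{equation}

\subsection{Reduction to finite dimensions}

Let $\mathsf L$ be the law of the sum of the points of a Poisson process with intensity $\nu$. It is characterized by $\int e^{-wt^2/2}\,\mathsf L(dw)=e^{-|t|}$. The classical integral
\begin{equation}\label{e:integral}
\sqrt{2/\pi}\int_0^\infty e^{-\alpha r^2/2-t^2/(2r^2)}\,dr=\alpha^{-1/2}e^{-\sqrt\alpha\,|t|},\qquad\alpha>0,
\end{equation}
shows that $\mathsf L$ is also the law of $r^{-2}$, where $r$ is the modulus of a standard normal variable.

For $\xi\in\R^n$ write $u_\xi=\sum_{j\leq n}\xi_j\phi_j$. By a \emph{finite model} we mean a probability measure on $\R^n\times(0,\infty)^p$ proportional to
\begin{equation}\label{e:finite}
\exp\Big(-\frac12|\xi|^2-\Phi(u_\xi)-\frac12\sum_{i=1}^pw_i(a_i\cdot\xi)^2\Big)\,d\xi\prod_{i=1}^p\mathsf L(dw_i),
\end{equation}
where $a_1,\dots,a_p$ are arbitrary nonzero vectors. Integrating out the weights produces the penalty $\sum_i|a_i\cdot\xi|$. Given $\xi$, the $w_i$ are independent inverse Gaussian variables, as in \cite{PC,KGGC}. This is the form that the sampler takes after discretization. In a finite model we again write $\cE(f)=\E\Var(f(\xi)\mid w_1,\dots,w_p)$.

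\begin{lemma}\label{lm:reduce}
Suppose that $\Var f\leq K\cE(f)$ for all bounded measurable $f$ in every finite model. Then $\gap(\cG)\geq1/K$.
\end{lemma}

\begin{proof}
Let $\xi^N$ consist of the first $N$ coordinates of $u$, or of all of them if there are fewer, and let $u_N=u_{\xi^N}$. Under $\mu_0$ we have $\E R(u-u_N)\to0$. Approximating $s\mapsto(\ell_s(\phi_j))_{j\leq N}$ by simple functions, we find maps $a^N$ on $S$ with finitely many values such that
\[
\epsilon_N(u)=\int_S|\ell_s(u)-a^N(s)\cdot\xi^N|\,\kappa(ds)\to0\quad\text{in }L^1(\mu_0).
\]
Define $H_W^N$ and $\Pi_N$ by replacing $\ell_s(u)$ with $a^N(s)\cdot\xi^N$ and $\Phi(u)$ with $\Phi(u_N)$. The triangle inequality gives
\[
\Big(\sqrt{H_W^N}-\sqrt{H_W}\Big)^2\leq\Delta_N:=\frac12\sum_{(s,w)\in W}w\big(\ell_s(u)-a^N(s)\cdot\xi^N\big)^2,
\]
and $\int e^{-\Delta_N}d\PP_0=e^{-\epsilon_N(u)}$ by Eq.~\eqref{e:campbell}. So $H_W^N\to H_W$ in $\mu_0\otimes\PP_0$-probability. Also $\Phi(u_N)\to\Phi(u)$ almost surely. As the unnormalized densities are bounded by $1$, it follows that $\Pi_N\to\Pi$ in total variation.

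Let $S_i$ be the level sets of $a^N$ that have positive measure and on which $a^N\neq0$. Let $a_i$ be $\kappa(S_i)$ times the value of $a^N$ on $S_i$, and let $w_i$ be $\kappa(S_i)^{-2}$ times the total weight of the points of $W$ in $S_i$. Under $\Pi_N$ the variables $(\xi^N,(w_i))$ form a finite model, and the law of $\xi^N$ given $W$ depends only on $(w_i)$.

Now let $f$ be a bounded function of finitely many coordinates, and let $F$ be a bounded version of $\E_\Pi[f\mid W]$. For large $N$ the hypothesis gives $\Var_{\Pi_N}f\leq K\,\E_{\Pi_N}(f-F)^2$. In the limit, $\Var_{\mu^y}f\leq K\cE(f)$. Such functions are dense in $L^2(\mu^y)$, and both sides are continuous on that space.
\end{proof}

\section{Two splitting schemes}\label{sec:split}

\subsection{The slowdown of S-pCN}

The S-pCN kernel $\cS_{\beta,k}$ of \cite{YHL} has parameters $\beta\in(0,1]$ and $k\geq1$. Starting from $v=u$, it repeats the following step $k$ times: propose $v'=\sqrt{1-\beta^2}\,v+\beta\zeta$ with $\zeta\sim\mu_0$, and replace $v$ by $v'$ with probability $\min\{1,e^{R(v)-R(v')}\}$. It then moves from $u$ to the final $v$ with probability $\min\{1,e^{\Phi(u)-\Phi(v)}\}$. A small $\beta$ leaves the high frequencies almost unchanged, while a large $\beta$ traps the chain near $u=0$.

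\begin{theorem}\label{th:spcn}
Let $C_0$ have infinite rank. For every $\epsilon>0$ there is a constant $C=C(\mu_0,\epsilon)$ such that, for all $\Phi$, $\beta$, $k$ and $\lambda\geq1$,
\[
\gap(\cS_{\beta,k})\leq C\,k\,\lambda^{-2+\epsilon}.
\]
\end{theorem}

\begin{proof}
We first show that the gap is at most $k\beta^2$. Work under the product measure for which $u,\zeta_1,\dots,\zeta_k$ have law $\mu_0$ and the variables used in the acceptance tests are uniform. A stationary step has the bounded density $(d\mu^y/d\mu_0)(u)$ with respect to it. Let $A\subset\{1,\dots,k\}$ be the set of accepted inner proposals, with $A=\emptyset$ if the final test fails. For each value $A_0$ of $A$, the increment $\xi_j(u')-\xi_j(u)$ agrees on $\{A=A_0\}$ with a fixed linear combination $L_j$ of $\xi_j(u),\xi_j(\zeta_1),\dots,\xi_j(\zeta_k)$, and
\[
\E L_j^2=2\big(1-(1-\beta^2)^{|A_0|/2}\big)\leq2k\beta^2 .
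\]
The variables $L_j^2$, $j\geq1$, are independent, identically distributed and square integrable. They therefore converge weakly in $L^2$ to their mean. Testing against $\mathbf 1_{\{A=A_0\}}\,d\mu^y/d\mu_0$ and summing over $A_0$ gives $\limsup_j\cE_{\cS_{\beta,k}}(\xi_j)\leq k\beta^2$. The same argument gives $\Var_{\mu^y}\xi_j\to1$, which proves the claim.

Next, the chain can leave $u$ only if an inner proposal made from $u$ is accepted. Since $R(\sqrt{1-\beta^2}\,u+\beta\zeta)\geq\beta R(\zeta)-R(u)$, this has probability at most $ke^{2R(u)}\E e^{-\beta R(\zeta)}$. Use the indicator of $\{\|u\|_X\leq r\}$ as a test function. The measure of this ball is positive and tends to zero with $r$, so
\[
\gap(\cS_{\beta,k})\leq k\,\E e^{-\beta\lambda\|\zeta\|_\TV}.
\]
Fix an integer $l\geq1$. The TV seminorm vanishes only on constants, so it is a norm on the span of $\phi_1,\dots,\phi_l$ or on the span of $\phi_{l+1},\dots,\phi_{2l}$. Let $\xi\in\R^l$ be the corresponding coordinates of $\zeta$. Fix the other coordinates, and let $\xi^*$ minimize $\|\zeta\|_\TV$. The triangle inequality gives $\|\zeta\|_\TV\geq c_l|\xi-\xi^*|$, with $c_l>0$ depending only on $\mu_0$ and $l$. As $\xi$ has a bounded density, $\E e^{-\beta\lambda\|\zeta\|_\TV}\leq C_l(\beta\lambda)^{-l}$. Hence
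\[
\gap(\cS_{\beta,k})\leq k\min\{\beta^2,\,C_l(\beta\lambda)^{-l}\}\leq k\,C_l^{2/(l+2)}\lambda^{-2l/(l+2)},
\]
and it remains to take $l$ large.
\end{proof}

\subsection{A first stage without rejections}

The Gibbs kernel does not slow down in this way. The proof uses the Brascamp--Lieb inequality~\cite{BL,BoL}: if $\sigma\propto e^{-U}$ is a probability measure on an open convex set, $U$ is $C^2$ and $\nabla^2U\succ0$, then every bounded $C^1$ function $F$ satisfies
\begin{equation}\label{e:BL}
\Var_\sigma F\leq\int\nabla F\cdot(\nabla^2U)^{-1}\nabla F\,d\sigma .
\end{equation}

\begin{theorem}\label{th:gibbs}
For every $\lambda$, $\mu_0$, $y$ and continuous $G$,
\[
\gap(\cG)\geq\frac{z_*^2}{2+z_*^2}.
\]
In particular, the Gibbs sampler for any TG prior has spectral gap at least $1/3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:reduce} we may work in a finite model, with $f$ bounded. Put $r_i=w_i^{-1/2}$ and
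\[
\Gamma_r=\Big(I+\sum_ir_i^{-2}a_ia_i^T\Big)^{-1},\qquad\gamma_r=N(0,\Gamma_r),\qquad z(r)=\int e^{-\Phi(u_\xi)}\gamma_r(d\xi).
\]
By Eq.~\eqref{e:anderson}, $z_*\leq z(r)\leq1$. The law of $\xi$ given $r$ is $\rho_r=e^{-\Phi}\gamma_r/z(r)$. The law of $r$ is $Z^{-1}z(r)\sigma(dr)$, where $Z$ is a constant and $\sigma\propto e^{-U}$ is the probability measure on $(0,\infty)^p$ with
\[
U(r)=\tfrac12|r|^2-\tfrac12\log\det\Gamma_r .
\]

Let $P_{ij}=a_i^T\Gamma_ra_j/(r_ir_j)$. If $A$ has rows $a_i/r_i$, then $P=A(I+A^TA)^{-1}A^T$, so $0\preceq P\preceq I$. Thus $\sum_jP_{ij}^2\leq P_{ii}$, and for $\theta\in\R^p$
\begin{equation}\label{e:schur}
\mathcal I(\theta):=\sum_{i,j}P_{ij}^2\theta_i\theta_j\leq\sum_iP_{ii}\theta_i^2 .
\end{equation}
By the formula for Gaussian fourth moments, $2\mathcal I(\theta)$ is the variance under $\gamma_r$ of
\[
\psi(\xi)=\sum_i\theta_i(a_i\cdot\xi)^2/r_i^2 .
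\]
In particular $\mathcal I\geq0$. We have $\partial_iU=r_i-r_i^{-3}a_i^T\Gamma_ra_i$ and $\partial_j\Gamma_r=2r_j^{-3}\Gamma_ra_ja_j^T\Gamma_r$. For $v=(r_i\theta_i)_i$ this gives, using Eq.~\eqref{e:schur},
\begin{equation}\label{e:hess}
v^T\nabla^2U\,v=|v|^2+3\sum_iP_{ii}\theta_i^2-2\mathcal I(\theta)\geq|v|^2+\mathcal I(\theta).
\end{equation}

Let $F(r)=\int f\,d\rho_r$. Differentiation under the integral gives $v\cdot\nabla F=\Cov_{\rho_r}(f,\psi)$. Since $\rho_r\leq\gamma_r/z(r)$, we have $\Var_{\rho_r}\psi\leq2\mathcal I(\theta)/z(r)$. By the Cauchy--Schwarz inequality and Eq.~\eqref{e:hess},
\[
(v\cdot\nabla F)^2\leq\frac{2\Var_{\rho_r}f}{z(r)}\;v^T\nabla^2U\,v\qquad\text{for all }v\in\R^p.
\]
Equivalently, $\nabla F\cdot(\nabla^2U)^{-1}\nabla F\leq2\Var_{\rho_r}f/z(r)$. Using $z\leq1$, then Eq.~\eqref{e:BL}, and then $z\geq z_*$, we obtain
\[
\Var F\leq\frac1Z\Var_\sigma F\leq\frac2Z\int\frac{\Var_{\rho_r}f}{z(r)}\,\sigma(dr)\leq\frac2{z_*^2}\,\cE(f).
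\]
The theorem follows from $\Var f=\cE(f)+\Var F$.
\end{proof}

For a nonlinear $G$ one cannot usually draw from $\mu_W^y$. We therefore keep the second stage of S-pCN and change only the first. From the current state $u$, the kernel $\cM_\beta$ does the following:
\begin{enumerate}
\item draw a Poisson process $W$ with intensity $e^{-w\ell_s(u)^2/2}\kappa(ds)\nu(dw)$;
\item draw $\zeta$ from the Gaussian measure $\mu_W$ and set $v=\sqrt{1-\beta^2}\,u+\beta\zeta$;
\item move to $v$ with probability $\min\{1,e^{\Phi(u)-\Phi(v)}\}$, and otherwise stay at $u$.
\end{enumerate}
Each iteration evaluates $G$ once, and the TV term causes no rejections.

\begin{corollary}\label{cor:split}
The kernel $\cM_\beta$ is reversible with respect to $\mu^y$. For every $\lambda$ and every continuous $G$,
\[
\gap(\cM_1)\geq z_*^3/3 .
\]
If $\Phi$ is bounded, then also $\gap(\cM_\beta)\geq\beta^2e^{-\sup\Phi}/6$ for all $\beta\in(0,1]$.
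\end{corollary}

\begin{proof}
Given $W$, steps 2 and 3 form the pCN kernel with reference measure $\mu_W$, which is reversible for $\mu_W^y$. Hence $\cM_\beta$ is reversible, and its Dirichlet form is the average over $W$ of the forms of these kernels. Put $z_W=\int e^{-\Phi}d\mu_W\geq z_*$. When $\beta=1$, the form for a given $W$ is
\[
\frac1{2z_W}\iint(f(u)-f(v))^2\min\{e^{-\Phi(u)},e^{-\Phi(v)}\}\,\mu_W(du)\mu_W(dv)\geq z_W\Var_{\mu_W^y}f,
\]
because the minimum is at least the product. So $\cE_{\cM_1}\geq z_*\cE$, and Theorem~\ref{th:gibbs} gives the first bound.

Given $W$, step 2 alone is an Ornstein--Uhlenbeck kernel with gap $1-\sqrt{1-\beta^2}\geq\beta^2/2$. By Theorem~\ref{th:gibbs} with $\Phi=0$, steps 1 and 2 form a $\mu_\pr$-reversible kernel with gap at least $\beta^2/6$. Let $Z=\int e^{-\Phi}d\mu_\pr$. Then $\cE_{\cM_\beta}$ is at least $e^{-\sup\Phi}/Z$ times the Dirichlet form of this kernel, while $\Var_{\mu^y}f\leq Z^{-1}\Var_{\mu_\pr}f$. This gives the second bound.
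\end{proof}

\section{Linear forward maps}\label{sec:linear}

When $G$ is linear, $\mu_W^y$ is Gaussian and $\cG$ itself can be implemented. The constant $z_*$ can be exponentially small in the size of the data, and it depends on $C_0$ and $G$. In this section we remove both drawbacks.

\begin{theorem}\label{th:linear}
There is a universal constant $c>0$ such that, for every $\Omega$, $\lambda$, $\mu_0$, $\Sigma$, $y$ and every bounded linear $G$,
\[
\gap(\cG)\geq\frac{c}{(1+\|y\|_\Sigma^2)^2}.
\]
\end{theorem}

Put $D=\|y\|_\Sigma^2$ and fix a finite model. The density of $\xi$ is $\rho\propto e^{-V}$, where
\[
V(\xi)=\tfrac12\xi^TQ\xi-b\cdot\xi+\sum_i|a_i\cdot\xi|,\qquad Q\succ0,\qquad b^TQ^{-1}b\leq D .
\]
Indeed, $Q=I+L^TL$ and $b=L^T\Sigma^{-1/2}y$, where $L\xi=\Sigma^{-1/2}Gu_\xi$. Given the weights,
\[
\xi\sim N(\Gamma b,\Gamma),\qquad\Gamma=\Big(Q+\sum_iw_ia_ia_i^T\Big)^{-1}.
\]
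Given $\xi$, the $w_i$ are the sums of the points of independent Poisson processes with intensities $e^{-w(a_i\cdot\xi)^2/2}\nu(dw)$. These are the only properties that we use, and they are preserved by invertible linear changes of $\xi$.

Let $C_P$ be the least constant such that $\Var g\leq C_P\,\E|\nabla g|^2$ for all locally Lipschitz $g\in L^2(\rho)$. The KLS theorem, proved by Bizeul, Klartag and Lehec~\cite[Theorem~1.1]{BKL} using a criterion of Song and Zhang, states that
\begin{equation}\label{e:KLS}
C_P\leq C_{\mathrm{KLS}}\|\Cov\xi\|_{\mathrm{op}}
\end{equation}
for every log-concave law on $\R^n$, with $C_{\mathrm{KLS}}$ universal. We shall find coordinates in which the covariance is $O((1+D)^2)$, and show that in these coordinates $\Var f\leq C(1+C_P)\cE(f)$.

\subsection{Choice of coordinates}

Write $\hat a_i=a_i/|a_i|$ and $J=\sum_i|a_i|\hat a_i\hat a_i^T$. The normalization below is Lewis's position~\cite{Lewis} with an added quadratic term, and the iteration used to construct it is a variant of the one in \cite{CP}.

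\begin{lemma}\label{lm:lewis}
After a linear change of coordinates,
\begin{equation}\label{e:lewis}
Q+J=I\qquad\text{and}\qquad\E\,\xi\xi^T\preceq110^2(1+D)^2I .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\xi$, consider the map on positive definite matrices
\[
\mathcal T_\xi(M)=Q+\sum_i\frac{a_ia_i^T}{|a_i\cdot\xi|+(a_i^TM^{-1}a_i)^{1/2}} .
\]
It is continuous and order preserving. It satisfies $\mathcal T_\xi(Q)\succeq Q$, and $\mathcal T_\xi(tQ)\preceq tQ$ for large $t$, since the sum is then $O(\sqrt t)$. Its iterates starting from $Q$ thus increase to a fixed point $M_\xi$, which is measurable in $\xi$. In the coordinates $M_0^{1/2}\xi$, the fixed point equation at $\xi=0$ reads $Q+J=I$. From now on we use these coordinates, define $M_\xi$ in them, and put
\[
d_i(\xi)=|a_i\cdot\xi|+(a_i^TM_\xi^{-1}a_i)^{1/2},\qquad N_\xi=\sum_i\frac{a_ia_i^T}{d_i(\xi)},\qquad\text{so that }M_\xi=Q+N_\xi .
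\]

We claim that
\begin{equation}\label{e:resolvent}
\E[\Gamma\mid\xi]\preceq100\,M_\xi^{-1}.
\end{equation}
Fix $\xi$, and realize $w_i$ as $w_i(1)$, where the $w_i(t)$ are independent driftless subordinators with L\'evy measures $e^{-w(a_i\cdot\xi)^2/2}\nu(dw)$. For $0\leq t\leq1$ set
\[
\tau(t)=\frac{(1-t)^2}{100},\qquad Y_t=\Big(Q+\tau(t)N_\xi+\sum_iw_i(t)a_ia_i^T\Big)^{-1}.
\]
Then $Y_1=\Gamma$, and $Y_t\preceq M_\xi^{-1}/\tau(t)$ for $t<1$. The matrix $Y_t$ is a bounded function of $t$ and the $w_i(t)$ with bounded derivatives. Dynkin's formula and the Sherman--Morrison formula therefore give
\[
\frac d{dt}\E Y_t=\E\Big[Y_t\Big(-\tau'N_\xi-\sum_ic_i\,a_ia_i^T\Big)Y_t\Big],\qquad
c_i=\int\frac{w\,e^{-w(a_i\cdot\xi)^2/2}}{1+w\,a_i^TY_ta_i}\,\nu(dw).
\]
For $w\leq\tau/d_i^2$, both $w(a_i\cdot\xi)^2$ and $w\,a_i^TY_ta_i$ are at most $1$. Hence
\[
c_i\geq\frac{e^{-1/2}}2\int_0^{\tau/d_i^2}w\,\nu(dw)=\frac{\sqrt\tau}{\sqrt{2\pi e}\;d_i}\geq\frac{\sqrt\tau}{5d_i}=\frac{-\tau'}{d_i}.
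\]
So $\E Y_t$ is nonincreasing, and Eq.~\eqref{e:resolvent} follows.

Let $\Lambda=\|\E M_\xi^{-1}\|_{\mathrm{op}}$, which is finite because $M_\xi\succeq Q$. Since $\Gamma bb^T\Gamma\preceq(b^T\Gamma b)\Gamma\preceq D\Gamma$, Eq.~\eqref{e:resolvent} yields
\begin{equation}\label{e:second}
\E\,\xi\xi^T\preceq(1+D)\,\E\Gamma\preceq100(1+D)\Lambda I .
\end{equation}
Consequently $\E d_i\leq11\sqrt{(1+D)\Lambda}\,|a_i|$. A unit vector $v$ can be written as $v=Qv+\sum_i(\hat a_i\cdot v)a_i$. By the Cauchy--Schwarz inequality, for every $z\in\R^n$,
\[
(v\cdot z)^2\leq(z^TM_\xi z)\Big(v^TQv+\sum_i(\hat a_i\cdot v)^2d_i(\xi)\Big).
\]
The last factor is therefore an upper bound for $v^TM_\xi^{-1}v$. Taking expectations and using $Q+J=I$ gives $\Lambda\leq\max\{1,11\sqrt{(1+D)\Lambda}\}$. Thus $\Lambda\leq121(1+D)$, and Eq.~\eqref{e:second} completes the proof.
\end{proof}

\subsection{The divergence operator}

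We keep the coordinates of Lemma~\ref{lm:lewis}. Let $\|\cdot\|$ be the norm of $L^2(\rho)$. For functions and vector fields put $\|h\|_*^2=\|h\|^2+\sum_j\|\partial_jh\|^2$. For $h\in C_c^\infty(\R^n;\R^n)$ define
\[
\delta h=h\cdot\nabla V-\dv h,
\]
so that $\E[g\,\delta h]=\E[h\cdot\nabla g]$ for smooth $g$. The Bochner identity takes the form
\begin{equation}\label{e:bochner}
\|\delta h\|^2=\E\tr\big((\nabla h)^2\big)+\E\,h^TQh+2\sum_i|a_i|\int_{\{a_i\cdot\xi=0\}}(\hat a_i\cdot h)^2\rho\,dS,
\end{equation}
where $dS$ is surface measure. For a smooth potential, two integrations by parts give this identity with $\E\,h^T\nabla^2V\,h$ in place of the last two terms. Eq.~\eqref{e:bochner} follows on replacing $|t|$ by $\sqrt{t^2+\epsilon}$ and letting $\epsilon\to0$. The next lemma shows that the surface terms are bounded independently of $n$, $p$ and $b$.

\begin{lemma}\label{lm:trace}
\begin{enumerate}
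\item[(i)] For $g\in C_c^\infty(\R^n)$ and every affine hyperplane $H$, $\int_Hg^2\rho\,dS\leq3\|g\|_*^2$.
\item[(ii)] For $h\in C_c^\infty(\R^n;\R^n)$, $\|\delta h\|^2\leq7\|h\|_*^2$.
\item[(iii)] The functions $\delta\nabla\varphi$ with $\varphi\in C_c^\infty(\R^n)$ are dense among the functions of mean zero in $L^2(\rho)$, and $\|\nabla\varphi\|_*^2\leq(1+C_P)\|\delta\nabla\varphi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $T<\infty$ be the supremum of $\int_Hg^2\rho\,dS$ over all $H$. For a unit vector $v$, Eq.~\eqref{e:bochner} and $Q+J=I$ give
\[
\|\partial_vg\|^2\leq\|\delta(gv)\|^2\leq\|g\|_*^2+2T .
\]
If $v$ is normal to $H$, then
\[
\int_Hg^2\rho\,dS\leq\frac12\int|\partial_v(g^2\rho)|\,d\xi=\frac12\E\big|g\,(\partial_vg-\delta(gv))\big|\leq\|g\|\,\|\delta(gv)\|.
\]
Thus $T^2\leq\|g\|_*^2(\|g\|_*^2+2T)$, and so $T\leq(1+\sqrt2)\|g\|_*^2$.

(ii): The first term of Eq.~\eqref{e:bochner} is at most $\|h\|_*^2$. By (i), the other two are at most $\E\,h^TQh+6\sum_i|a_i|\,\|\hat a_i\cdot h\|_*^2$, which is at most $6\|h\|_*^2$ because $Q+J=I$.

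(iii): Suppose that $g\in L^2(\rho)$ is orthogonal to all $\delta\nabla\varphi$. Then $\Delta(g\rho)=-\dv(g\rho\nabla V)$ in the sense of distributions. Since $V$ is locally Lipschitz, elliptic regularity gives $g\in H^1_{\mathrm{loc}}$, and $\E[\nabla g\cdot\nabla\varphi]=0$ for compactly supported $\varphi\in H^1$. Taking $\varphi=\chi^2g$ for a cutoff function $\chi$ gives $\|\chi\nabla g\|\leq2\|g\nabla\chi\|$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $g$ is constant. This proves density.

For $h=\nabla\varphi$ the matrix $\nabla h$ is symmetric, so Eq.~\eqref{e:bochner} gives $\sum_j\|\partial_jh\|^2\leq\|\delta h\|^2$. Finally, $\|h\|^2=\Cov(\varphi,\delta h)\leq\sqrt{C_P}\,\|h\|\,\|\delta h\|$.
\end{proof}

\subsection{Random projections and the proof of Theorem~\ref{th:linear}}

It remains to bound $\E[f\,\delta h]$ by the Dirichlet form. A direct attempt leads to the Fisher information of the weights, $\sum_i(a_i\cdot h)^2/|a_i\cdot\xi|$, which is not integrable. The divergence is caused by the large Poisson points. We therefore replace $h$ by a random field that has mean $h$ and is almost orthogonal to $a_i$ whenever the $i$th process has a very large point. The field is built from a product of random projections, as in the randomized Kaczmarz method~\cite{SV}.

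\begin{lemma}\label{lm:key}
For all bounded measurable $f$ and all $h\in C_c^\infty(\R^n;\R^n)$,
\[
|\E[f\,\delta h]|\leq41\sqrt{\cE(f)}\,\|h\|_* .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be a Poisson process on $\{1,\dots,p\}\times(0,\infty)$, independent of $\xi$, with intensity $\nu$ for each index $i$. Given $(\xi,\eta)$, keep each point $(i,w)$ independently with probability $e^{-w(a_i\cdot\xi)^2/2}$, and let $w_i$ be the total weight of the kept points with index $i$. This realizes the finite model. Put $F=\E[f\mid w_1,\dots,w_p]$, so that $\E(f-F)^2=\cE(f)$.

To a point $(i,w)$ we attach the numbers
\[
\omega=w|a_i|^2,\qquad t=\sqrt{2/(\pi\omega)} .
\]
Since $\nu((w,\infty))=|a_i|t$, the points with index $i$ have intensity $|a_i|\,dt$ in the variable $t$. We call $t$ the time of the point, and we set $\chi(t)=\min\{t^{-1},t^{-2}\}$.

\emph{Step 1: an estimate for fixed $\eta$.} We claim that, for almost every $\eta$ and every $\tilde h\in C_c^\infty(\R^n;\R^n)$,
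\begin{equation}\label{e:fixed}
\E[F\,\delta\tilde h\mid\eta]^2\leq17\,\E[(F-f)^2\mid\eta]\sum_{(i,t)\in\eta}\chi(t)\,\|\hat a_i\cdot\tilde h\|_*^2 .
\end{equation}
Given $\eta$, the vector $\xi$ still has density $\rho$, and $F$ is a function of the marks ``kept'' or ``discarded''. By martingale convergence in $L^2$, it suffices to prove Eq.~\eqref{e:fixed} with $F$ replaced by an arbitrary function of finitely many marks.

In that case $g(\xi)=\E[F\mid\xi,\eta]$ is smooth, and the left side is $\E[\tilde h\cdot\nabla g\mid\eta]^2$. For almost every $\xi$,
\[
\tilde h\cdot\nabla g=\E[(F-f(\xi))\,\Psi\mid\xi,\eta],
\]
where $\Psi$ is the derivative along $\tilde h(\xi)$ of the log-likelihood of those marks. Here we used that $\Psi$ has conditional mean zero. Its conditional variance is a sum over the marks. A mark with success probability $e^{-\alpha}$, where $\alpha=\omega(\hat a_i\cdot\xi)^2/2$, contributes
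\[
\frac{(\tilde h\cdot\nabla e^{-\alpha})^2}{e^{-\alpha}(1-e^{-\alpha})}
=\omega(\hat a_i\cdot\tilde h)^2\,\frac{2\alpha}{e^\alpha-1}
\leq2\omega(\hat a_i\cdot\tilde h)^2e^{-\omega(\hat a_i\cdot\xi)^2/4}.
\]
To integrate over $\xi$, either bound the exponential by $1$, or apply Lemma~\ref{lm:trace}(i) on each hyperplane orthogonal to $a_i$. The integral is at most
\[
2\omega\min\{1,\,3\sqrt{4\pi/\omega}\}\,\|\hat a_i\cdot\tilde h\|_*^2
=\min\Big\{\frac4{\pi t^2},\frac{12\sqrt2}t\Big\}\|\hat a_i\cdot\tilde h\|_*^2
\leq17\chi(t)\|\hat a_i\cdot\tilde h\|_*^2 .
\]
The Cauchy--Schwarz inequality now gives Eq.~\eqref{e:fixed}.

\emph{Step 2: the projections.} Let $K_{s,t}$ be the product of the matrices $I-\hat a_i\hat a_i^T$ over the finitely many points of $\eta$ with times in $(s,t)$, with earlier points on the left. These products are contractions, and they are independent over disjoint intervals. We have $\frac d{dt}\E K_{0,t}=-(\E K_{0,t})J$, so $\E K_{0,t}=e^{-tJ}$. Hence $\Delta_t=I-K_{0,t}$ satisfies
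\begin{equation}\label{e:small}
\E|\Delta_tz|^2\leq2z^T(I-e^{-tJ})z\leq2t|z|^2,\qquad z\in\R^n .
\end{equation}
We claim that, for every $v\in\R^n$,
\begin{equation}\label{e:proj}
\E\sum_{(i,t)\in\eta}\chi(t)(\hat a_i\cdot K_{0,1}v)^2\leq9|v|^2 .
\end{equation}
By the Mecke formula~\cite[Theorem~4.1]{LP}, the left side equals
\[
\int_0^\infty\chi(t)\sum_i|a_i|\,\E(\hat a_i\cdot K^{i,t}v)^2\,dt,
\]
where $K^{i,t}$ is the product $K_{0,1}$ formed after adding the point $(i,t)$ to $\eta$. For $t>1$ we have $K^{i,t}=K_{0,1}$, and the sum over $i$ is at most $|v|^2$ since $J\preceq I$. For $t<1$ put $v'=K_{t,1}v$, which is independent of $\Delta_t$. Then
\[
\hat a_i\cdot K^{i,t}v=\hat a_i^T(I-\Delta_t)(I-\hat a_i\hat a_i^T)v'
=-\hat a_i\cdot\Delta_tv'+(\hat a_i\cdot\Delta_t\hat a_i)(\hat a_i\cdot v').
\]
By Eq.~\eqref{e:small} and $J\preceq I$, the sum over $i$ is at most
\[
2\,\E|\Delta_tv'|^2+2\sum_i|a_i|\,\E|\Delta_t\hat a_i|^2\;\E(\hat a_i\cdot v')^2\leq8t|v|^2 .
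\]
Integrating against $\chi$ proves Eq.~\eqref{e:proj}.

\emph{Step 3: conclusion.} Let $B=K_{0,1}e^J$. This matrix is independent of $\xi$, and it satisfies $\E B=I$ and $\|B\|_{\mathrm{op}}\leq e$. Therefore
\[
\E[f\,\delta h]=\E[f\,\delta(Bh)]=\E[(f-F)\,\delta(Bh)]+\E[F\,\delta(Bh)] .
\]
By Lemma~\ref{lm:trace}(ii), the first term has modulus at most $e\sqrt7\,\sqrt{\cE(f)}\,\|h\|_*$. For the second, apply Eq.~\eqref{e:proj} to the vectors $e^Jh(\xi)$ and $e^J\partial_jh(\xi)$ and integrate over $\xi$. This gives
\[
\E\sum_{(i,t)\in\eta}\chi(t)\|\hat a_i\cdot Bh\|_*^2\leq9e^2\|h\|_*^2 .
\]
By Eq.~\eqref{e:fixed} with $\tilde h=Bh$ and the Cauchy--Schwarz inequality in $\eta$, the second term has modulus at most $e\sqrt{153}\,\sqrt{\cE(f)}\,\|h\|_*$. Finally, $e(\sqrt7+\sqrt{153})<41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Lemmas~\ref{lm:key} and \ref{lm:trace}(iii) give
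\[
|\E[f\,\delta\nabla\varphi]|\leq41\sqrt{(1+C_P)\cE(f)}\;\|\delta\nabla\varphi\| .
\]
By density, $\Var f\leq41^2(1+C_P)\cE(f)$. Since $V$ is convex, Eqs.~\eqref{e:KLS} and \eqref{e:lewis} give $C_P\leq110^2C_{\mathrm{KLS}}(1+D)^2$. These constants are the same in all finite models, so Lemma~\ref{lm:reduce} applies.
\end{proof}

This is the only use of the KLS theorem in the paper. Note also that the proofs of Theorems~\ref{th:gibbs} and \ref{th:linear} put no condition on the vectors $a_i$. The same constants therefore hold for every discretization of the form \eqref{e:finite}, including anisotropic TV on an arbitrary graph.

\section{Examples}\label{sec:examples}

\subsection{A diffuse reference measure}

In the denoising problem of \cite{YHL}, $G$ consists of point evaluations on an interval, and the reference covariance contains an amplitude parameter $\gamma$. One may wish to take $\gamma$ large, so that the Gaussian factor interferes little with the TV term. For a covariance $\gamma C_0$, the substitution $u=\sqrt\gamma\,\tilde u$ restores the covariance $C_0$, replaces $\lambda$ by $\lambda\sqrt\gamma$ and rescales $G$. When $\lambda^2\gamma\geq1$, Theorems~\ref{th:spcn} and \ref{th:linear} thus give
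\[
\sup_\beta\gap(\cS_{\beta,k})\leq Ck(\lambda^2\gamma)^{-1+\epsilon},\qquad
\gap(\cG)\geq c\,(1+\|y\|_\Sigma^2)^{-2}.
\]
So S-pCN degenerates as $\gamma\to\infty$ even for fixed $\lambda$. The bound for $\cG$ depends on neither parameter, nor on the correlation length of $C_0$.

\subsection{An increment of unknown location}

The data cannot be removed from Theorem~\ref{th:linear}. The sampler is slow when the data determine the size of an increment of $u$ but not where it occurs.

\begin{proposition}\label{pr:example}
There is a family of linear problems with $\|y\|_\Sigma\to\infty$ for which $\gap(\cG)=O(\|y\|_\Sigma^{-2})$.
\end{proposition}

\begin{proof}
Take $\Omega=(0,1)$. Let $g_1,g_2$ vanish at $0$ and have derivatives $2\cdot\mathbf 1_{(0,1/2)}$ and $2\cdot\mathbf 1_{(1/2,1)}$. Let $\mu_0$ be the law of $\xi_1g_1+\xi_2g_2$ with $\xi\sim N(0,I)$, and put $G(u)=u(1)$, $y=2$ and $\Sigma=1/\lambda$. Then $\|y\|_\Sigma^2=4\lambda$ and $R=\lambda(|\xi_1|+|\xi_2|)$, so the sampler is that of Eq.~\eqref{e:finite} with $a_i\cdot\xi=\lambda\xi_i$. Writing $t^-=\max\{-t,0\}$, we have
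\[
\Phi+R=\frac\lambda2(\xi_1+\xi_2-1)^2+2\lambda(\xi_1^-+\xi_2^-)+\frac{3\lambda}2 .
\]
The posterior density of $\xi_1$ is therefore proportional to
\[
e^{-\xi_1^2/2-2\lambda\xi_1^-}\sqrt{\frac\lambda{2\pi}}\int e^{-\xi_2^2/2-2\lambda\xi_2^--\lambda(\xi_1+\xi_2-1)^2/2}\,d\xi_2 .
\]
This is at most $e^{-\xi_1^2/2}$, and as $\lambda\to\infty$ it converges almost everywhere to $\mathbf 1_{(0,1)}(\xi_1)\,e^{-\xi_1^2/2-(1-\xi_1)^2/2}$. So $\E|\xi_1|$ stays bounded and $\Var\xi_1$ has a positive limit.

On the other hand, $\Var(\xi_1\mid w_1,w_2)\leq1/(\lambda^2w_1)$. Differentiating the logarithm of Eq.~\eqref{e:integral} at $\alpha=1$ gives $\E[1/w_1\mid\xi]=1+\lambda|\xi_1|$. Hence $\cE(\xi_1)=O(1/\lambda)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The slowdown that the TV term causes in S-pCN is due to the algorithm and is not inherent in the TG prior. S-pCN needs at least $\lambda^{2-o(1)}$ inner steps to retain a spectral gap. A single Gibbs step for the Gaussian mixture has gap at least $1/3$ on every TG prior, and it leads to posterior samplers whose gaps are bounded below uniformly in $\lambda$. For linear problems the bound depends on the problem only through $\|y\|_\Sigma$.

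Some questions remain. First, we have placed the worst relaxation time of $\cG$ for linear problems between the orders $\|y\|_\Sigma^2$ and $\|y\|_\Sigma^4$, and have not determined the exponent. Secondly, our bounds count iterations. A draw from $\mu_W$ requires a linear solve and costs more than an inner pCN step, and we have not compared running times numerically. Finally, $z_*$ is very small for informative data, so for nonlinear problems the content of Corollary~\ref{cor:split} is its uniformity in $\lambda$. Combining the mixture with likelihood-informed proposals may give bounds of practical size.

\end{document}
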